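# Monopoly Pricing in Asymmetric Linear Markets with Demand Uncertainty: An Exact Uniqueness Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** Consider a supplier who sets one price for identical retailers before a linear demand curve is realized. The optimal price is known to be unique if the demand level has a strictly *decreasing generalized mean residual demand* (DGMRD) and a finite second moment. Most suppliers, however, set several prices and serve unequal retailers.

**Academic/practical relevance:** We determine the linear markets to which this theorem extends.

**Methodology:** The supplier has constant nonnegative marginal costs and sets one price for each of $n$ goods. Orders solve a linear complementarity problem with a symmetric positive definite matrix. They are driven by one common, continuously distributed demand level with finite mean. The set of goods that are sold is endogenous and random.

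**Results:** Call a market *monotone* if no order ever falls when the demand level rises. The orders induced by optimal prices are unique, for all costs and all strictly DGMRD distributions with finite second moment, *if and only if* the market is monotone. In a monotone market, the $n$-price problem splits into at most $n$ single-price problems for every demand distribution. Optimal prices, when they exist, can be assembled from fixed points of translates of the mean residual demand function. For these markets we also find the exact distributional condition for uniqueness at all costs. It requires neither DGMRD nor a finite second moment.

**Managerial implications:** In monotone markets, which include Cournot markets for a homogeneous good with unequal costs, the whole price list can be computed from scalar equations.

**Keywords:** Monopoly Pricing, Demand Uncertainty, Asymmetric Retailers, Mean Residual Demand, Linear Complementarity

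## 1. Introduction

A supplier who quotes prices before demand is known rarely faces interchangeable customers. Retailers differ in their costs, in the products that they carry and in their exposure to the market. When demand is weak only some of them order, and as it improves others join and may take business from the first. Each price therefore affects both the size of the orders and the set of retailers who place them.

Leonardos, Melolidakis and Koki (2017) analyze this problem for symmetric retailers and a single price. Their main result (Theorem 3.2 there) shows that an optimal price is a fixed point of the *mean residual demand* (MRD) function $\mathrm m(t)=\mathbb E(\alpha-t\mid\alpha>t)$ of the demand level $\alpha$. It also shows that this price exists and is unique if $\mathrm m(t)/t$ is strictly decreasing and $\mathbb E\alpha^2<\infty$. The proof is a single-crossing argument in one variable. With $n$ prices, the expected profit is in general not concave, and its formula depends on the order in which the goods enter the market.

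**Model.** We keep their timing and their one-dimensional uncertainty, but allow $n$ goods with separate prices and arbitrary nonnegative costs. A market is described by a positive vector $a$ of exposures to the demand level and a symmetric positive definite matrix $B$. This covers Cournot competition among unequal multiproduct retailers, collusion and direct sales. The earlier optimization problem is the case $n=1$ with zero cost.

**Results.** The decisive property is that $B_S^{-1}a_S\ge0$ for every set $S$ of goods. We call such markets monotone.

First, we solve the supplier's problem in every monotone market (Theorem 3.6). The costs determine numbers $\gamma_k$ and vectors $y_k$, at most $n$ of each, that do not depend on the demand distribution. Under the two assumptions above, the optimal price vector is
$$r^*=\sum_k t_kBy_k,\qquad\text{where}\quad t_k=\gamma_k+\mathrm m(t_k).$$
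It is unique up to the prices of goods that are almost surely unsold. For arbitrary continuous distributions with finite mean, the theorem gives necessary and sufficient conditions for existence and for uniqueness. Theorem 3.10 adds a vector form of the fixed point equation for strictly monotone markets in which every good is sold.

Second, we show that monotonicity cannot be weakened (Theorem 4.3). *Every* non-monotone market admits costs and a bounded, strictly DGMRD distribution for which two optimal price vectors induce different orders. With zero costs, the exact condition for uniqueness is $B^{-1}a\ge0$.

### 1.1. Related Literature

Uniqueness of a single price under an increasing generalized failure rate is studied by Lariviere and Porteus (2001) and van den Berg (2007). The DGMRD class is developed by Leonardos and Melolidakis (2018) and applied to symmetric Cournot competition by Leonardos and Melolidakis (2019). Fixed points of a translated MRD function appear in Leonardos and Melolidakis (2016), for one wholesale price and a positive cost. Our scalar problems are of this known type. What is new here is the reduction of the $n$-price problem to them, together with the converse.

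With known linear demand, multiproduct monopoly prices do not depend on cross effects (Amir et al., 2016). Federgruen and Hu (2016) treat asymmetric supply chains with endogenous assortments and deterministic demand. Discrimination among retailers is studied by DeGraba (1990) and, with nonlinear tariffs and private costs, by Herweg and Müller (2014).

Several of our tools are borrowed. Monotone solutions of parametric complementarity problems go back to Cottle (1972) and Kaneko (1977). The strict form of our condition is the *$n$-step vector* property of Pang and Chandrasekaran (1985); see also Cottle, Pang and Stone (1992). Pricing successive increments separately is a standard device in screening (Mussa and Rosen, 1978; Wilson, 1993; Johnson and Myatt, 2003), and $t-\mathrm m(t)$ plays the role of the virtual value of Myerson (1981). The integration by parts in Section 4 is familiar from multidimensional screening (Manelli and Vincent, 2006). The deviation used there resembles the damaged goods of Deneckere and McAfee (1996).

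### 1.2. Outline

Section 2 describes the market. Section 3 solves monotone markets and Section 4 treats the others. Section 5 gives a comparative statics result and Section 6 concludes.

## 2. The Model

A risk-neutral supplier sells the goods $N=\{1,\dots,n\}$ at marginal costs $c\in\mathbb R^n_+$ and chooses prices $r\in\mathbb R^n$. The same product sold through two retailers counts as two goods. A retailer's own unit cost can be included in both $r_i$ and $c_i$.

After the prices are set, a demand level $\alpha$ is drawn from a distribution $F$. Throughout, $F$ is continuous, $F(0)=0$ and $\mathbb E\alpha<\infty$. We write $\bar F=1-F$ and denote the upper end of the support by $H\le\infty$.

The retailers observe $\alpha$ and face the inverse demand $\alpha a-\Gamma q$, where all entries of $a$ are positive and $\Gamma$ is symmetric. Table 1 assigns a matrix $B$ to each market structure. We assume that $B$ is positive definite and call $(a,B)$ a *market*.

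| Downstream structure | $B$ |
|---|---|
| Cournot competition, any number of goods per retailer | $\Gamma+\Gamma^\circ$ |
| Single retailer, or collusion | $2\Gamma$ |
| Direct sales to consumers | $\Gamma$ |

*Table 1. The matrix $\Gamma^\circ$ keeps $\Gamma_{ij}$ if goods $i$ and $j$ belong to the same retailer and is zero elsewhere.*

For $z\in\mathbb R^n$, let $Q(z)$ be the maximizer of $z\cdot q-\frac12q^\top Bq$ over $q\ge0$. Equivalently, $Q(z)$ is the unique solution of
$$q\ge0,\qquad Bq-z\ge0,\qquad q\cdot(Bq-z)=0.\tag{1}$$
In each row of Table 1, payoffs are concave in own quantities and the first order conditions are (1) with $z=\alpha a-r$. Hence, the equilibrium orders at level $t\in\mathbb R$ and the corresponding slacks are
$$q_r(t):=Q(ta-r),\qquad s_r(t):=Bq_r(t)+r-ta.$$
The supplier maximizes
$$\Pi(r):=\mathbb E\,[(r-c)\cdot q_r(\alpha)].$$

Write $\|q\|^2:=q^\top Bq$. The map $Q$ is positively homogeneous. It is also Lipschitz, since (1) gives $\|Q(z)-Q(z')\|^2\le(Q(z)-Q(z'))\cdot(z-z')$. We set $\bar x:=Q(a)$ and $\Lambda:=a\cdot\bar x=\|\bar x\|^2>0$.

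**Definition 2.1.** Price vectors $r,r'$ are *equivalent* if $q_r(\alpha)=q_{r'}(\alpha)$ almost surely. The optimum is *essentially unique* if an optimal price vector exists and any two are equivalent.

By (1), equivalent vectors give the same price to every good that is sold with positive probability.

For $S\subseteq N$, let $B_S$ be the principal submatrix on $S$. Let $x_S\in\mathbb R^n$ be $B_S^{-1}a_S$ padded with zeros, with $x_\emptyset=0$. Then $\|x_S\|^2=a\cdot x_S$. If $Bx_U$ agrees with $a$ on $S$, and in particular if $S\subseteq U$, then $x_S^\top Bx_U=a\cdot x_S$ and therefore
$$\|x_U-x_S\|^2=a\cdot x_U-a\cdot x_S.\tag{2}$$

**Definition 2.2.** A market is *monotone* if $x_S\ge0$ for every $S$. It is *strictly monotone* if $(x_S)_i>0$ whenever $i\in S$.

**Example 2.3.** The following markets are monotone. In (ii) and (iii) we use the standard fact that a symmetric positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse.

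(i) $B=D+\delta aa^\top$, with $D$ diagonal and positive. On $S$, we have $x_S=D_S^{-1}a_S/(1+\delta a_S^\top D_S^{-1}a_S)$, and the denominator equals $\det B_S/\det D_S>0$. This market is strictly monotone. It includes Cournot competition with inverse demands $\alpha-\beta_iq_i-\delta\sum_{j\ne i}q_j$ and $0\le\delta<2\min_i\beta_i$.

(ii) *Complements:* $B_{ij}\le0$ for $i\ne j$.

(iii) *Gross substitutes:* $A=B^{-1}$ has nonpositive off-diagonal entries and $x_N=Aa\ge0$. With $J=N\setminus S$, we have $B_S^{-1}a_S=(x_N)_S-A_{SJ}A_J^{-1}(x_N)_J\ge0$.

## 3. Equilibrium analysis: supplier's optimal wholesale prices

We begin with the dependence of the orders on the demand level. The first lemma holds in every market.

**Lemma 3.1.** *For every $r$, there are breakpoints $\min_i r_i/a_i=u_1<\dots<u_l$ and nonzero vectors $z_k$ such that*
$$q_r(t)=\sum_k(t-u_k)_+z_k.$$
*On each open interval determined by the breakpoints, the support $S$ of $q_r(t)$ is constant and $q_r'(t)=x_S$. The last slope is $\bar x$. The function $v_r:=\frac12\|q_r\|^2$ satisfies $v_r'=a\cdot q_r$ and*
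$$r\cdot q_r(t)=tv_r'(t)-2v_r(t)=\sum_k(a\cdot z_k)\,u_k\,(t-u_k)_+.\tag{3}$$
*In particular, $r\cdot z_k=u_k\,a\cdot z_k$.*

*Proof.* By (1), $q_r(t)$ has support $S$ exactly when $B_S^{-1}(ta-r)_S$ is positive and the resulting slacks outside $S$ are nonnegative. These are affine inequalities in $t$, so they define an interval, on which the slope is $x_S$. There are finitely many such intervals, $q_r$ is continuous, and $q_r(t)=0$ exactly when $ta\le r$. This gives the representation.

A nonnegative affine function on an open interval is either positive or identically zero, so the support is constant between breakpoints. The last slope is $\lim_{t\to\infty}Q(a-r/t)=\bar x$.

On each piece, $v_r'=q_r^\top Bx_S=a\cdot q_r$. Hence $v_r(t)=\frac12\sum_k(a\cdot z_k)(t-u_k)_+^2$. Complementarity gives $r\cdot q_r=t\,a\cdot q_r-\|q_r\|^2$, and (3) follows. Comparing the changes of slope in (3) gives the last claim. ∎

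**Lemma 3.2.**

*(i) A market is monotone if and only if $q_r$ is nondecreasing for every $r$.*

*(ii) In a monotone market, $Bx_S\le a$ for every $S$. In a strictly monotone market, the inequality is strict outside $S$.*

*(iii) In a monotone market, let $\emptyset=S_0\subseteq\dots\subseteq S_l$ satisfy $Bx_{S_l}=a$, and let $z_k=x_{S_k}-x_{S_{k-1}}$. If $u_1\le\dots\le u_l$ and $r=\sum_ku_kBz_k$, then $q_r(t)=\sum_k(t-u_k)_+z_k$.*

*Proof.* (i) By Lemma 3.1, every slope of $q_r$ is some $x_S$. Conversely, each $x_S$ occurs as a slope, namely near $t=0$ for $r=\mathbf 1_{N\setminus S}-B\mathbf 1_S$.

(ii) Take $j\notin S$ and put $U=S\cup\{j\}$ and $z=x_U-x_S$. Since $Bz$ vanishes on $S$,
$$\|z\|^2=(x_U)_j\,(a-Bx_S)_j.$$
If $z=0$, then $(Bx_S)_j=a_j$. Otherwise both factors are positive, because $(x_U)_j\ge0$. In a strictly monotone market, $z\neq0$.

(iii) Let $q$ be the proposed path and $s(t)=Bq(t)+r-ta$. Put $u_0=-\infty$ and $u_{l+1}=\infty$. On $(u_k,u_{k+1})$, the slopes of $q$ and $s$ are $x_{S_k}\ge0$ and $Bx_{S_k}-a\le0$. Also, $q=0$ up to $u_1$ and $s=0$ from $u_l$ on. Thus $q,s\ge0$. Since the sets are nested, for $u_k\le t\le u_{k+1}$ the vector $q(t)$ is supported in $S_k$ and $s(t)$ vanishes on $S_k$. This verifies (1). ∎

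### 3.1. Deterministic Market

If $\alpha$ is known, the supplier's profit equals $(\alpha a-c-Bq)\cdot q$. This is largest at $q=\frac12Q(\alpha a-c)=\frac12q_c(\alpha)$, which is induced by the familiar prices $r=\frac12(\alpha a+c)$.

The path $q_c$ also governs the stochastic market. For the rest of Section 3, assume that the market is monotone and write
$$q_c(t)=\sum_{k=1}^p(t-\gamma_k)_+y_k,\qquad0\le\gamma_1<\dots<\gamma_p,\quad y_k\neq0.\tag{4}$$
Let $S_k$ be the support of $q_c$ on $(\gamma_k,\gamma_{k+1})$, where $\gamma_{p+1}=\infty$ and $S_0=\emptyset$. These sets are strictly nested, so $p\le n$. Moreover, $y_k=x_{S_k}-x_{S_{k-1}}$ and $x_{S_p}=\bar x=B^{-1}a$. By (2) and Lemma 3.1,
$$\lambda_k:=a\cdot y_k=\|y_k\|^2>0,\qquad c\cdot y_k=\gamma_k\lambda_k.$$

We think of $y_k$ as a *layer* of size $\lambda_k$ and unit cost $\gamma_k$. Put $\Lambda_k=\lambda_1+\dots+\lambda_k$, so that $\Lambda_0=0$ and $\Lambda_p=\Lambda$. Define $\gamma(\theta)=\gamma_k$ for $\theta\in(\Lambda_{k-1},\Lambda_k]$, and let $K(\theta)=\int_0^\theta\gamma(u)\,\mathrm du$. The next lemma shows that no other set of goods serves additional demand more cheaply than these layers.

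**Lemma 3.3.** *For every $S$, we have $c\cdot x_S\ge K(a\cdot x_S)$. If equality holds and $a\cdot x_S=\Lambda_k$, then $x_S=x_{S_k}$.*

*Proof.* By (2), $\theta:=a\cdot x_S$ lies in $[0,\Lambda]$. For every $t$, the inequalities $s_c(t)\ge0$, $x_S\ge0$ and $Bx_S\le a$ give
$$(ta-c)\cdot x_S\le q_c(t)^\top Bx_S\le a\cdot q_c(t)=\sum_j\lambda_j(t-\gamma_j)_+.\tag{5}$$
Choose $k$ with $\theta\in[\Lambda_{k-1},\Lambda_k]$ and put $t=\gamma_k$. Then
$$c\cdot x_S\ge\gamma_k\theta-\sum_{j<k}\lambda_j(\gamma_k-\gamma_j)=K(\theta).$$

Now suppose that $\theta=\Lambda_k$ and $c\cdot x_S=K(\Lambda_k)$. If $k=0$, then $\|x_S\|=0$. Otherwise take $t\in(\gamma_k,\gamma_{k+1})$. The two ends of (5) coincide, so $q_c(t)\cdot(a-Bx_S)=0$. Thus $Bx_S$ agrees with $a$ on $S_k$, and (2) gives $\|x_S-x_{S_k}\|=0$. ∎

### 3.2. Stochastic Market

For $t\in\mathbb R$, let $T(t)=\mathbb E(\alpha-t)_+=\int_t^\infty\bar F(u)\,\mathrm du$. The MRD function is $\mathrm m(t)=T(t)/\bar F(t)$ for $t<H$ and $\mathrm m(t)=0$ otherwise. It is continuous.

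Let $\mathcal D$ be the class of distributions for which $\ell(t):=\mathrm m(t)/t$ is strictly decreasing on $(0,H)$ and $\mathbb E\alpha^2<\infty$. These are the assumptions of Leonardos, Melolidakis and Koki (2017).

The profit from a single good with cost $\gamma$ is $R_\gamma(t):=(t-\gamma)T(t)$. With $\psi(t):=t-\mathrm m(t)$,
$$R_\gamma'(t)=\bar F(t)\,(\gamma-\psi(t)).\tag{6}$$
If $\gamma<H$, every maximizer lies in $(\gamma,H)$ and solves $\psi(t)=\gamma$. If $\gamma\ge H$, the maximizers are the points $t\ge H$. We will also use the identity
$$R_{\gamma'}(t)-R_{\gamma'}(t')=R_\gamma(t)-R_\gamma(t')+(\gamma'-\gamma)\,(T(t')-T(t)).\tag{7}$$
For $\gamma<\gamma'$ and $t'<t$, the last term is nonnegative, and it is positive if $t'<H$. Hence, for $\gamma<\gamma'<H$, no maximizer of $R_\gamma$ exceeds a maximizer of $R_{\gamma'}$.

**Definition 3.4.** $F$ is *MRD-regular* if $R_0$ has exactly one maximizer $\rho^*$, and $\psi$ is strictly increasing on $[\rho^*,H)$ with $\lim_{t\uparrow H}\psi(t)=H$.

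**Lemma 3.5.** *$F$ is MRD-regular if and only if $R_\gamma$ has exactly one maximizer for every $\gamma\in[0,H)$. Every $F\in\mathcal D$ is MRD-regular. For such $F$, the function $\psi$ is negative on $(-\infty,\rho^*)$ and increases strictly from $0$ to $\infty$ on $[\rho^*,\infty)$.*

*Proof.* Let $F$ be MRD-regular and $\gamma\in[0,H)$. By (7), $R_\gamma(t)<R_\gamma(\rho^*)$ for $t<\rho^*$. By (6), $R_\gamma$ has exactly one maximizer on $[\rho^*,\infty)$.

Conversely, let $\tau(\gamma)$ be the unique maximizer. The function $\tau$ is nondecreasing. Its one-sided limits at $\gamma$ are finite and maximize $R_\gamma$, so it is continuous. Since $\gamma<\tau(\gamma)<H$ and $\psi(\tau(\gamma))=\gamma$, it is an increasing bijection from $[0,H)$ to $[\rho^*,H)$ with inverse $\psi$.

Let $F\in\mathcal D$. Then $R_0(t)\le\frac14\mathbb E[\alpha^2\mathbf 1_{\{\alpha>t\}}]\to0$ as $t\to\infty$, so $R_0$ has a maximizer $\rho^*$. It is the only solution of $\ell(t)=1$. The remaining claims follow because $\psi(t)=t(1-\ell(t))$ on $(0,H)$, $\psi(t)<0$ for $t\le0$, and $\psi(t)=t$ for $t\ge H$. ∎

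We can now state the main result of this section.

**Theorem 3.6 (Equilibrium wholesale prices in monotone markets).** *Let $(a,B)$ be monotone, let $c\ge0$, and let $F$ be continuous with finite mean. Define the layers by (4).*

*(a) Decomposition: The supplier's value is*
$$\sup_{r\in\mathbb R^n}\Pi(r)=\sum_{k=1}^p\lambda_k\sup_{t\in\mathbb R}R_{\gamma_k}(t).\tag{8}$$
*An optimal price vector exists if and only if every $R_{\gamma_k}$ has a maximizer $t_k$. In that case, taking $t_k=\gamma_k$ when $\gamma_k\ge H$, we have*
$$t_k=\gamma_k+\mathrm m(t_k),\tag{9}$$
*and*
$$r^*=\sum_{k=1}^pt_kBy_k\tag{10}$$
*is optimal, with orders $\sum_k(\alpha-t_k)_+y_k$.*

*(b) Necessary and sufficient conditions: The optimum is essentially unique if and only if $R_{\gamma_k}$ has exactly one maximizer whenever $\gamma_k<H$. It is essentially unique for every $c\ge0$ if and only if $F$ is MRD-regular.*

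*(c) DGMRD demand: If $F\in\mathcal D$, then each equation (9) has exactly one solution and (10) is the essentially unique optimum.*

*Proof.* (a) We first bound $\Pi$ from above. Fix $r$ and put $\theta_r(t)=a\cdot q_r'(t)$, using right derivatives. The supports of $q_r(t)$ grow with $t$. By (2), $\theta_r$ is therefore a nondecreasing step function that rises from $0$ to $\Lambda$. For $\theta\in(0,\Lambda]$, let $\tau_r(\theta)=\min\{t:\theta_r(t)\ge\theta\}$. By (3),
$$\mathbb E\,[r\cdot q_r(\alpha)]=\int_0^\Lambda\tau_r(\theta)\,T(\tau_r(\theta))\,\mathrm d\theta.$$
Every slope of $q_r$ is some $x_S$. Lemma 3.3 and Fubini's theorem thus give
$$\mathbb E\,[c\cdot q_r(\alpha)]=\int_{\mathbb R}\bar F(t)\,c\cdot q_r'(t)\,\mathrm dt\ge\int_{\mathbb R}\bar F(t)K(\theta_r(t))\,\mathrm dt=\int_0^\Lambda\gamma(\theta)\,T(\tau_r(\theta))\,\mathrm d\theta.\tag{11}$$
Subtracting, we obtain
$$\Pi(r)\le\int_0^\Lambda R_{\gamma(\theta)}(\tau_r(\theta))\,\mathrm d\theta\le\sum_k\lambda_k\sup R_{\gamma_k}.\tag{12}$$

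For the lower bound, let $u_1\le\dots\le u_p$. By Lemma 3.2(iii), the prices $\sum_ku_kBy_k$ induce the orders $\sum_k(t-u_k)_+y_k$. By (3) and $c\cdot y_k=\gamma_k\lambda_k$,
$$\Pi\Big(\sum_ku_kBy_k\Big)=\sum_k\lambda_kR_{\gamma_k}(u_k).\tag{13}$$
Given a finite nonempty set $E\subset\mathbb R$, let $u_k$ be the largest maximizer of $R_{\gamma_k}$ on $E$. By (7), these points are ordered. Hence $\sup\Pi\ge\sum_k\lambda_k\max_ER_{\gamma_k}$, and taking the supremum over $E$ proves (8).

If $r$ is optimal, both inequalities in (12) are equalities. Thus $\tau_r(\theta)$ maximizes $R_{\gamma(\theta)}$ for almost every $\theta$, and all the maximizers exist. Conversely, maximizers chosen as in the statement satisfy (9) and are ordered, by the observations following (6) and (7). Then (13) shows that (10) is optimal.

(b) Suppose that the maximizers are unique whenever $\gamma_k<H$, and let $r$ be optimal. Almost everywhere on $(\Lambda_{k-1},\Lambda_k]$, we have $\tau_r=t_k$ if $\gamma_k<H$, and $\tau_r\ge H$ otherwise. Therefore, for $t<H$,
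$$\theta_r(t)=\Lambda_{k(t)},\qquad\text{where }k(t):=\#\{k:t_k\le t\}.$$
Equality in (11) gives $c\cdot q_r'(t)=K(\theta_r(t))$ for almost every $t<H$. By Lemma 3.3, $q_r'(t)=x_{S_{k(t)}}=q_{r^*}'(t)$ for these $t$. Both paths vanish far to the left, so they agree on $(-\infty,H)$. Hence $r$ is equivalent to $r^*$.

If some $R_{\gamma_k}$ has no maximizer, there is no optimum. If $\gamma_k<H$ and $R_{\gamma_k}$ has two maximizers $t<t'$, then (a) gives two optimal vectors. Their orders differ on the event $\{\alpha>t\}$, which has positive probability. This proves the first claim.

For $c=\gamma a$ there is a single layer, with cost $\gamma$. The second claim now follows from Lemma 3.5.

(c) Combine (a), (b) and Lemma 3.5. ∎

**Remark 3.7.** For $n=1$, $a=1$ and $c=0$, equation (9) is the fixed point equation of Leonardos, Melolidakis and Koki (2017), and part (c) is their existence and uniqueness statement. For $a=\mathbf 1$, $c=0$ and any $n$, formula (10) gives $r^*=\rho^*\mathbf 1$. Thus, in monotone markets of this kind, their uniform price remains optimal when the supplier is free to discriminate.

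**Example 3.8 (Cournot retailers with unequal costs).** Let the retail price be $\alpha-\sum_iq_i$, so that $a=\mathbf 1$ and $B=I+\mathbf 1\mathbf 1^\top$. Let $c_1<\dots<c_n$. Then
$$\gamma_k=kc_k-\sum_{i<k}c_i,\qquad\lambda_k=\frac1{k(k+1)}.$$
For $F\in\mathcal D$, the optimal prices follow from (9) and the recursion
$$r_k^*=\frac1k\Big(t_k+\sum_{i<k}r_i^*\Big).$$
A retailer's price does not depend on the costs of less efficient rivals.

**Example 3.9 (Infinite variance).** Let $T(t)=e^2/\big(2(t+e)\log(t+e)\big)$ for $t\ge0$. Then $-T'$ decreases from $1$ to $0$, so it is a tail distribution function. Here
$$\psi(t)=\frac{t+e}{1+\log(t+e)}-e$$
increases strictly from $-e/2$ to $\infty$ on $[0,\infty)$. Thus $F$ is MRD-regular. However, $\mathbb E\alpha^2=2\int_0^\infty T=\infty$, and $\ell(t)$ tends to $1$ from below. Both defining conditions of $\mathcal D$ fail, yet the optimum is essentially unique in every monotone market and for all costs.

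### 3.3. The vector fixed point equation

Let $P(r)$ be the expectation of $B_S^{-1}$, padded with zeros, where $S$ is the random support of $q_r(\alpha)$. Call $r$ *interior* if every good is sold with positive probability. In that case $P(r)$ is positive definite, and we define the *vector MRD function*
$$M(r):=P(r)^{-1}\,\mathbb E\,q_r(\alpha).$$
For $n=1$ and $a=1$, this is $\mathrm m(r)$.

**Theorem 3.10.** *Let the market be strictly monotone and $c\ge0$.*

*(a) Every interior optimal price vector satisfies $r=c+M(r)$.*

*(b) If $F\in\mathcal D$ and $\gamma_p<H$, then this equation has exactly one interior solution, namely (10).*

*Proof.* (a) Let $t$ not be a breakpoint of $q_r$, and let $S$ be the support of $q_r(t)$. By Lemma 3.2(ii), the slacks outside $S$ have negative slope near $t$. Since they stay nonnegative, they are positive at $t$. Hence $Q$ is linear near $ta-r$, with padded matrix $B_S^{-1}$. As $F$ is continuous and $Q$ is Lipschitz, dominated convergence gives
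$$\nabla\Pi(r)=\mathbb E\,q_r(\alpha)-P(r)(r-c).$$

(b) We have $t_p<H$, and the last slope $x_N$ is positive. So $r^*$ is interior, and it solves the equation by (a).

Let $r$ be any interior solution. Label the goods so that they enter $q_r$ at levels $u_1\le\dots\le u_n<H$. Put $U_k=\{1,\dots,k\}$ and $z_k=x_{U_k}-x_{U_{k-1}}$. Then $q_r(t)=\sum_k(t-u_k)_+z_k$. The slacks vanish for large $t$, so $r=\sum_ku_kBz_k$.

The $z_k$ are nonzero, and they are $B$-orthogonal because $Bz_k$ vanishes on $U_{k-1}$. We can therefore write $c=\sum_k\tilde\gamma_kBz_k$. The padded matrix $B_{U_j}^{-1}$ maps $Bz_k$ to $z_k$ if $k\le j$, and to $0$ otherwise. Consequently,
$$0=Bz_k\cdot\nabla\Pi(r)=\|z_k\|^2\,\big(T(u_k)-\bar F(u_k)(u_k-\tilde\gamma_k)\big),$$
that is, $\psi(u_k)=\tilde\gamma_k$.

Now $\tilde\gamma_1\|z_1\|^2=c\cdot z_1\ge0$. Lemma 3.5 gives $u_1\ge\rho^*$, and then $\tilde\gamma_1\le\dots\le\tilde\gamma_n$. By Lemma 3.2(iii), $q_c(t)=\sum_k(t-\tilde\gamma_k)_+z_k$. Comparing with (4), every $\tilde\gamma_k$ equals some $\gamma_j$, and $y_j$ is the sum of the $z_k$ with $\tilde\gamma_k=\gamma_j$. For these $k$ we have $u_k=t_j$, so $r=r^*$. ∎

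## 4. Markets with Exit

In a non-monotone market, a good may be sold when demand is low and displaced when it is high. We now drop monotonicity and, until part (b) of Theorem 4.3, take $c=0$. Write $R=R_0$. With the notation of Lemma 3.1 and $\nu_k:=a\cdot z_k$,
$$\Pi(r)=\sum_k\nu_kR(u_k),\qquad\sum_k\nu_k=\Lambda.\tag{14}$$
The weights $\nu_k$ are the jumps of $v_r''$, and they may now be negative.

### 4.1. Proportional prices

The *proportional* prices $\rho a$ induce the orders $(t-\rho)_+\bar x$ and earn $\Lambda R(\rho)$. Any price vector can be compared with a proportional one.

**Lemma 4.1.** *For every $r$ and $h>0$, there is $\rho\le h$ such that $g(t):=v_r(t)-\frac\Lambda2(t-\rho)_+^2$ is nonnegative for $t\le h$ and nonpositive for $t\ge h$. Moreover,*
$$\Pi(r)-\Lambda R(\rho)=\mathbb E\,[\alpha g'(\alpha)-2g(\alpha)].\tag{15}$$

*Proof.* The maximum that defines $Q(z)$ has value $\frac12\|Q(z)\|^2$. Optimizing first along rays gives
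$$\|Q(z)\|=\max\{z\cdot q:\ q\ge0,\ \|q\|\le1\}.$$
Hence $d(t):=\|q_r(t)\|$ is nondecreasing and Lipschitz with constant $\|Q(a)\|=\sqrt\Lambda$. Put $\rho=h-d(h)/\sqrt\Lambda$. Then $d(t)\ge\sqrt\Lambda(t-\rho)_+$ for $t\le h$, and the reverse inequality holds for $t\ge h$. Since $v_r=d^2/2$, this gives the signs of $g$. Equation (15) follows from (3). ∎

**Proposition 4.2.** *Let $c=0$. Suppose that $F$ has a density $f$ such that, for some $h>0$, $t^3f(t)$ is nondecreasing on $(0,h)$ and nonincreasing on $(h,\infty)$. Then $\sup\Pi=\Lambda\sup R$ in every market.*

*Proof.* The right side of (15) is the absolutely convergent integral
$$\int_0^\infty\Big(\frac{g(t)}{t^2}\Big)'t^3f(t)\,\mathrm dt=\int_0^\infty\int_{\{t:\,t^3f(t)>u\}}\Big(\frac{g(t)}{t^2}\Big)'\mathrm dt\,\mathrm du.$$
Up to the point $h$, each level set is empty or an interval with endpoints $0<t_-\le h\le t_+\le\infty$. By the signs of $g$, the inner integrals are nonpositive. Thus $\Pi(r)\le\Lambda R(\rho)$. Proportional prices give the opposite inequality between the suprema. ∎

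### 4.2. The exact scope of the DGMRD condition

**Theorem 4.3 (Markets with a unique optimum).** *Let $(a,B)$ be any market.*

*(a) Zero costs: For $c=0$, the optimum is essentially unique for every $F\in\mathcal D$ if and only if $B^{-1}a\ge0$. In that case, it is $\rho^*a$, where $\rho^*=\mathrm m(\rho^*)$.*

*(b) Arbitrary costs: The optimum is essentially unique for every $c\ge0$ and every $F\in\mathcal D$ if and only if the market is monotone.*

*If the condition in (a) or (b) fails, there are two non-equivalent optimal price vectors for some $F\in\mathcal D$ whose support is a bounded interval, with $c=0$ in (a) and a suitable $c\ge0$ in (b).*

*Proof.* **Sufficiency.** For (b), this is Theorem 3.6(c). For (a), note that $\bar x=x_N$. On a piece of $q_r$ with slope $x_S$, equation (2) gives
$$v_r''=\|x_S\|^2,\qquad\Lambda-v_r''=\|x_N-x_S\|^2.$$
By (14),
$$\Pi(r)-\Lambda R(\rho^*)=\int_{\mathbb R}\big(\Lambda\mathbf 1_{\{t>\rho^*\}}-v_r''(t)\big)R'(t)\,\mathrm dt.$$
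We have $R'>0$ on $(-\infty,\rho^*)$, $R'<0$ on $(\rho^*,H)$, and $R'=0$ beyond $H$. So the integrand is nonpositive. The integral vanishes only if $q_r'=\mathbf 1_{\{t>\rho^*\}}x_N$ almost everywhere below $H$, in which case $r$ is equivalent to $\rho^*a$.

**Necessity in (a).** Suppose that $B^{-1}a$ has a negative entry. Then $w:=B\bar x-a$ satisfies $w\ge0$, $w\ne0$ and $w\cdot\bar x=0$. We construct a path in $\mathcal D$ along which proportional prices cease to be optimal, and we show that they do so at a tie.

*Step 1: a family of distributions.* For $\eta,b\in[1,2]$, put $H=b(1+1/\eta)\le4$. Let $X$ have tail probability $1$ for $t<1$, $t^{-\eta-1}$ on $[1,b)$, $b^{-\eta-1}$ on $[b,H)$, and $0$ thereafter. Then $T^\circ(t):=\mathbb E(X-t)_+$ is given by
$$T^\circ(t)=\begin{cases}1+1/\eta-t,&t\le1,\\ t^{-\eta}/\eta,&1\le t\le b,\\ b^{-\eta-1}(H-t)_+,&t\ge b.\end{cases}$$
On $(0,H)$, the elasticity $-t(\log T^\circ)'(t)$ equals $t/(1+1/\eta-t)$, $\eta$ and $t/(H-t)$ on the three pieces. It is continuous and nondecreasing. Hence, for every $u\ge1$, the ratio $T^\circ(ut)/T^\circ(t)$ is nonincreasing in $t\in(0,H)$.

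Let $\alpha=VX$, where $V$ is independent of $X$ and has density $(\kappa+1)v^\kappa$ on $[0,1]$, with $\kappa>0$. Then $\alpha$ has a density and its support is $[0,H]$. Since $X\ge1$, the density is a constant multiple of $t^\kappa$ on $[0,1]$. If $b=1$, then $X$ is constant and this holds on all of $[0,H]$. For $t>0$,
$$T(t)=\mathbb E\,[V\,T^\circ(t/V)]=(\kappa+1)\,t^{\kappa+2}\int_t^\infty T^\circ(u)\,u^{-\kappa-3}\,\mathrm du.$$
Logarithmic differentiation on $(0,H)$ gives
$$\frac1{\ell(t)}=-(\kappa+2)+\left(\int_1^\infty\frac{T^\circ(ut)}{T^\circ(t)}\,u^{-\kappa-3}\,\mathrm du\right)^{-1}.$$
The integrand is nonincreasing in $t$. If $t<t'<H$ and $u\in(H/t',H/t)$, it is positive at $t$ and zero at $t'$. So $\ell$ is strictly decreasing, and the law of $\alpha$ belongs to $\mathcal D$.

Write $R^\circ_{\eta,b}(t)=tT^\circ(t)$. In the uniform norm on $[0,\infty)$, this function depends continuously on $(\eta,b)$. Since $0\le T^\circ-T\le\mathbb E(X-VX)\le4/(\kappa+2)$,
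$$\sup_{t\ge0}|R(t)-R^\circ_{\eta,b}(t)|\le\frac{16}{\kappa+2}.\tag{16}$$

*Step 2: a profitable deviation.* Choose $j$ with $w_j>0$ and consider $r^0=-e_j$, where $e_j$ is the $j$th unit vector. For $t>0$, the candidate order $t\bar x$ has slack $tw-e_j$. Since $\bar x_j=0$, it has value $\Lambda t^2/2$ in the problem that defines $Q(ta-r^0)$, and it satisfies (1) exactly when $t\ge1/w_j$.

Therefore $v_{r^0}(t)-\Lambda t^2/2$ is positive on $(0,1/w_j)$ and zero afterwards. This function is continuously differentiable and piecewise quadratic, so $v_{r^0}''>\Lambda$ just before $1/w_j$. Hence the last weight $\nu_l$ of $r^0$ is negative. Since the weights sum to $\Lambda>0$, we have $l\ge2$.

For $\varepsilon>0$, homogeneity shows that $\hat r=\rho a+\varepsilon r^0$ has the same weights as $r^0$ and the breakpoints $\hat u_k=\rho+\varepsilon u_k$. Choose $\rho$ and $\varepsilon$ so that $1\le\hat u_1$ and $\hat u_{l-1}=2<\hat u_l$. The function $R^\circ_{1,2}$ attains its maximum $1$ on all of $[1,2]$ and is smaller beyond $2$. Thus
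$$\sum_k\nu_kR^\circ_{1,2}(\hat u_k)=\Lambda+\nu_l\,\big(R^\circ_{1,2}(\hat u_l)-1\big)>\Lambda\max R^\circ_{1,2}.\tag{17}$$

*Step 3: choice of parameters.* Fix $\eta>1$ so close to $1$ that the strict inequality between the two ends of (17) persists for $R^\circ_{\eta,2}$. For every $b$,
$$\max_{t\ge1}R^\circ_{\eta,b}(t)=\frac1\eta<\Big(\frac{1+\eta}{2\eta}\Big)^2=\max_{t\le1}R^\circ_{\eta,b}(t).$$
From now on only $b$ varies, and we write $\Pi_b$ and $R^{(b)}$ for the corresponding profit functions. By (16), we can fix $\kappa$ so large that:

- $\Pi_2(\hat r)>\Lambda\max R^{(2)}$;
- for every $b\in[1,2]$, the maximizer $\rho_b$ of $R^{(b)}$ is less than $1$, and hence $\mathrm m(1)<1$.

The function $R^{(b)}$ is continuous in $b$, uniformly in $t\ge0$, and does not depend on $b$ for $t<0$. By (14), $\Pi_b(r)$ is continuous in $b$ for each $r$. Hence, the set of $b$ for which $\rho_ba$ is optimal is closed. It contains $1$ by Proposition 4.2, and it does not contain $2$. Let $b^*<2$ be its largest element.

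*Step 4: a limiting optimum.* Take $b_i\downarrow b^*$ with $b_i>b^*$, and prices $r^i$ such that
$$\Pi_{b_i}(r^i)>\Lambda\max R^{(b_i)}>0.\tag{18}$$
If the expected revenue of a vector $r$ is positive, then $r\cdot q_r(t)>0$ for some $t\in[0,4]$. At that point, $\|q_r(t)\|^2<4\,a\cdot q_r(t)$. Since $Q$ is Lipschitz, it follows that
$$\max_{0\le t\le4}\|q_r(t)\|\le C_1,\tag{19}$$
where $C_1$ depends only on $(a,B)$.

Replace each coordinate $r^i_j$ by $\max_{0\le t\le4}(ta-Bq_{r^i}(t))_j$. On $[0,4]$, this does not increase any slack and keeps all slacks nonnegative. So the orders on $[0,4]$ and the profit are unchanged. The new prices are bounded by (19), and we may assume that $r^i\to\tilde r$. The orders converge uniformly, so (18) gives $\Pi_{b^*}(\tilde r)\ge\Lambda\max R^{(b^*)}$. Thus both $\tilde r$ and $\rho_{b^*}a$ are optimal at $b^*$.

*Step 5: the two optima are not equivalent.* Suppose that they are. The support of $\alpha$ contains $[0,1]$, so $q_{\tilde r}(t)=(t-\rho_{b^*})_+\bar x$ on $[0,1]$. On $(\rho_{b^*},1)$, the slack has slope $w$. Therefore
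$$q_{\tilde r}(1)=(1-\rho_{b^*})\bar x,\qquad s_{\tilde r}(1)\ge(1-\rho_{b^*})w.$$
Let $r=r^i$ with $i$ large. By continuity, $q_r(1)$ is positive on the support of $\bar x$, and $s_r(1)$ is positive on the support of $w$. Complementarity gives $s_r(1)\cdot\bar x=0=q_r(1)\cdot w$. It follows that, for all $t\ge1$, the order $q_r(1)+(t-1)\bar x$ with slack $s_r(1)+(t-1)w$ satisfies (1). Hence $v_r''=\Lambda$ on $(1,\infty)$.

Apply Lemma 4.1 with $h=1$. Then $g\ge0$ on $[0,1]$, and $g(t)=-\sigma(t-1)$ for $t\ge1$ and some $\sigma\ge0$. Let $Ct^\kappa$ be the density on $[0,1]$ at $b=b_i$. Integration by parts in (15) gives
$$\Pi_{b_i}(r)-\Lambda R^{(b_i)}(\rho)=-(\kappa+3)\,C\int_0^1g(t)\,t^\kappa\,\mathrm dt+\sigma\bar F(1)\,(\mathrm m(1)-1)\le0.$$
This contradicts (18).

**Necessity in (b).** Suppose that $x_S$ has a negative entry, and put $J=N\setminus S$. Apply (a) to the market $(a_S,B_S)$. We obtain $F\in\mathcal D$, supported in $[0,4]$, for which the zero-cost profit $\Pi^S$ of that market has two non-equivalent maximizers. In the full market, let $c$ be zero on $S$ and equal to a constant $\bar c>0$ on $J$.

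Suppose that $\Pi(r)>0$. Then (19) holds, whatever the value of $\bar c$. Let $\tilde q(t)$ be the orders in the smaller market at prices $r_S$, padded with zeros. The $S$-part of $q_r(t)$ solves the same problem as $\tilde q(t)$, with the linear term shifted by $-B_{SJ}\,q_r(t)_J$. By the Lipschitz property,
$$\|q_r(t)-\tilde q(t)\|\le C_2\sum_{j\in J}q_r(t)_j.$$
In both markets the revenue is $(ta-Bq)\cdot q$, which is Lipschitz in $q$ on bounded sets, uniformly for $t\in[0,4]$. Hence
$$\Pi(r)\le\Pi^S(r_S)+(C_3-\bar c)\,\mathbb E\sum_{j\in J}q_r(\alpha)_j,$$
where $C_2$ and $C_3$ do not depend on $r$ or $\bar c$.

For $\bar c\ge C_3$, this shows that $\sup\Pi\le\max\Pi^S$. Extend each of the two maximizers of $\Pi^S$ by prices on $J$ so high that those goods are unsold on $[0,4]$. Both extensions attain the bound, and they are not equivalent. ∎

**Example 4.4 (A sharp threshold in duopoly).** Let two Cournot retailers face the inverse demands $\alpha-q_1-q_2$ and $\beta\alpha-q_1-q_2$, with $\beta>0$. Then $B^{-1}a=\frac13(2-\beta,\,2\beta-1)$. Strict DGMRD and a finite second moment therefore guarantee an essentially unique optimum if and only if $\frac12\le\beta\le2$.

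## 5. Comparative Statics

In (10), the demand distribution enters only through the numbers $t_k$. This extends the comparison of single prices in Leonardos, Melolidakis and Koki (2017, Lemma 4.2) to price vectors.

**Corollary 5.1.** *Let the goods be gross substitutes as in Example 2.3(iii), and let $c\ge0$. Suppose that $F_1,F_2\in\mathcal D$ have MRD functions $\mathrm m_1\le\mathrm m_2$. Then every coordinate of the vector (10) for $F_1$ is at most the corresponding coordinate for $F_2$.*

*Proof.* Since $\psi_1\ge\psi_2$, Lemma 3.5 shows that each $t_k$ is no larger under $F_1$ than under $F_2$. It remains to show that $By_k\ge0$. This vector vanishes outside $J=N\setminus S_{k-1}$. With $A=B^{-1}$, we thus have $(y_k)_J=A_J(By_k)_J$. Since $(y_k)_J=(x_{S_k})_J\ge0$ and $A_J^{-1}\ge0$, the claim follows. ∎

## 6. Conclusions

Among linear markets with symmetric cross effects and a common demand shock, the DGMRD uniqueness theorem holds for all costs exactly in the monotone ones. In these markets, the supplier can split the product line into layers using only the costs and the market structure, and then price each layer as a single good. MRD-regularity is the exact distributional requirement for uniqueness at all costs.

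The analysis relies on one-dimensional uncertainty and on the freedom to price each good separately. It does not cover independent shocks to different goods, a compulsory uniform price for unequal retailers, or asymmetric price competition downstream.

## References

Amir, R., Jin, J. Y., Pech, G., Tröge, M. (2016). Prices and deadweight loss in multiproduct monopoly. *Journal of Public Economic Theory* 18, 346–362.

Cottle, R. W. (1972). Monotone solutions of the parametric linear complementarity problem. *Mathematical Programming* 3, 210–224.

Cottle, R. W., Pang, J.-S., Stone, R. E. (1992). *The Linear Complementarity Problem*. Academic Press.

DeGraba, P. (1990). Input market price discrimination and the choice of technology. *American Economic Review* 80, 1246–1253.

Deneckere, R. J., McAfee, R. P. (1996). Damaged goods. *Journal of Economics & Management Strategy* 5, 149–174.

Federgruen, A., Hu, M. (2016). Sequential multiproduct price competition in supply chain networks. *Operations Research* 64, 135–149.

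Herweg, F., Müller, D. (2014). Price discrimination in input markets: quantity discounts and private information. *Economic Journal* 124, 776–804.

Johnson, J. P., Myatt, D. P. (2003). Multiproduct quality competition: fighting brands and product line pruning. *American Economic Review* 93, 748–774.

Kaneko, I. (1977). Isotone solutions of parametric linear complementarity problems. *Mathematical Programming* 12, 48–59.

Lariviere, M. A., Porteus, E. L. (2001). Selling to the newsvendor: an analysis of price-only contracts. *Manufacturing & Service Operations Management* 3, 293–305.

Leonardos, S., Melolidakis, C. (2016). Endogenizing the cost parameter in Cournot oligopoly. arXiv:1601.07365.

Leonardos, S., Melolidakis, C. (2018). A class of distributions for linear demand markets. arXiv:1805.06327.

Leonardos, S., Melolidakis, C. (2019). On the equilibrium uniqueness in Cournot competition with demand uncertainty. arXiv:1906.03558.

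Leonardos, S., Melolidakis, C., Koki, C. (2017). Monopoly pricing in vertical markets with demand uncertainty. arXiv:1709.09618.

Manelli, A. M., Vincent, D. R. (2006). Bundling as an optimal selling mechanism for a multiple-good monopolist. *Journal of Economic Theory* 127, 1–35.

Mussa, M., Rosen, S. (1978). Monopoly and product quality. *Journal of Economic Theory* 18, 301–317.

Myerson, R. B. (1981). Optimal auction design. *Mathematics of Operations Research* 6, 58–73.

Pang, J.-S., Chandrasekaran, R. (1985). Linear complementarity problems solvable by a polynomially bounded pivoting algorithm. *Mathematical Programming Study* 25, 13–27.

van den Berg, G. J. (2007). On the uniqueness of optimal prices set by monopolistic sellers. *Journal of Econometrics* 141, 482–491.

Wilson, R. B. (1993). *Nonlinear Pricing*. Oxford University Press.
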